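# When Must We Go Full? Lower Bounds for Partial Network Updates in Federated Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPart (Wang et al., 2024) trains and averages one layer per round, and mixes these partial rounds with a few full-network rounds. One may hope that the full rounds can be dropped, or that the saving per round survives when methods are compared at equal test error. We construct an example in which both hopes fail. It consists of a two-layer diagonal linear network with unit-scale initialization, a target of constant sparsity in dimension $d$, and i.i.d. clients that hold $n$ examples in total and run SGD with label noise.

Consider the small-learning-rate limit with a fixed number of local steps. For $\log d\ll n\le d^{o(1)}$, every interleaving of full rounds and partial cycles that beats the zero predictor by a constant must upload $1-o(1)$ times as much as FedAvg needs to recover the target. When the sparsity is a large constant, partial cycles alone need $\Omega(d)$ examples to succeed at a typical cycle, while FedAvg needs $O(\log d)$.

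A third lower bound involves no limit. With $\Theta(\log d)$ examples per client and unrestricted local steps, one full round suffices, whereas partial updates with learning rates at most $1/(2d)$ need $\Omega(d/\log d)$ rounds.

## 1 Introduction

In federated learning, clients train copies of a shared model and a server averages them (McMahan et al., 2017). Wang et al. (2024) argue that layers which are averaged simultaneously stop fitting together, an effect they call *layer mismatch*. Their method, FedPart, splits the network into $M$ groups and cycles through them, training one group per round. A partial round uploads a $1/M$ fraction of the model on average, and they report higher accuracy than FedAvg on several benchmarks.

Their schedule still contains full rounds, both as a warm-up and between cycles, and their ablation shows that the warm-up matters. Their convergence theorem concerns stationarity and, as they point out, does not measure the quality of the trained model. This leaves a question that limits any improvement of their results: **at equal test error, how many full rounds can partial rounds replace?**

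In our example the answer is almost none. Both kinds of round fit the training data, but they respond differently to gradient noise. In a full round the same noise enters both layers, and its net effect is a weight decay that switches off irrelevant features. In a partial cycle the layers receive independent noise, and its net effect is a random rotation between them. Irrelevant features then stay active and memorize the data, while the rotation erases what the relevant features have learned.

For the model of Section 3.1, with $n$ at most a small multiple of $d$, our contributions are as follows.

- **An asymptotically sharp communication bound.** In the small-learning-rate limit, we bound the success probability of every interleaving, including adaptive ones. For $\log d\ll n\le d^{o(1)}$, FedAvg is optimal among them up to a factor $1+o(1)$. Removing a fixed fraction $a$ of its rounds requires $d^{a-o(1)}$ times as many partial rounds.
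- **An exponential gap in sample size.** In the same limit, and for large constant sparsity, the model at a random partial cycle fails up to $n=\Theta(d)$. The constants do not depend on the length of training.
- **One round against $\Omega(d/\log d)$ rounds.** Extra local computation does not rescue partial updates. This lower bound is non-asymptotic and allows any layer order, any number of local steps and any learning rates up to $1/(2d)$.

## 2 Related Work

The closest work falls into three groups.

**Partial training in federated learning.** Partial variable training (Yang et al., 2022), FedPart and FedPLT (Dabaja and El-Azouzi, 2026) lower the cost of a round by freezing parameters. The guarantees for FedPart and FedPLT concern optimization of the training objective. Yan et al. (2026) study how much regularization survives averaging under update masking. We know of no earlier lower bound on the number of full rounds that such a schedule needs in order to generalize.

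**Alternating and simultaneous updates.** Cai et al. (2023) give stationarity rates for cyclic block methods, and Zhu et al. (2026) compare block schemes through cross-curvature. Tsiolis et al. (2025) show that alternating between layers on the *same* sample can reduce sample complexity. In FedPart, the layers are trained in different rounds with independent noise. Volume preservation by alternating updates is known from bilinear games (Bailey et al., 2020), and the conserved determinant below is an instance of that idea.

**Implicit bias of label noise.** Label noise drives SGD toward flat minima (Blanc et al., 2020) and, in diagonal networks, toward sparse ones (HaoChen et al., 2021; Pillaud-Vivien et al., 2022). Li et al. (2022) prove recovery of a $k$-sparse target from $O(k\log d)$ examples and contrast it with the $\Omega(d)$ needed by gradient descent in the kernel regime. Gu et al. (2023) extend their framework to Local SGD. We borrow from Katzenberger (1991) and Li et al. the device of tracking a projection onto the zero-loss manifold.

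Our upper bound is essentially known. It combines the interpolator of Woodworth et al. (2020), the shrinking effective initialization of Pesme et al. (2021), and a null-space estimate like those of Wind et al. (2023). We prove it because we need its leading constant. The lower bounds are the new part. They do not follow from the kernel-regime bound, because they concern the same noise and time scale on which joint training escapes that regime.

## 3 Method

### 3.1 Partial Network Updates on a Sparse Task

There are $N$ clients, each holding $m=n/N$ examples. The inputs $x^1,\dots,x^n$ are independent and uniform on $\{\pm1\}^d$, and form the rows of $X$. The labels are $y=X\beta^*$, where $\beta^*$ has $k$ entries equal to $k^{-1/2}$ and all others zero. By symmetry we take its support to be $\{1,\dots,k\}$.

The network has $M=2$ layers $w=(u,v)$ and two hidden units per feature, so $u_i,v_i\in\mathbb R^2$. It computes $x\mapsto\langle\beta(w),x\rangle$ with $\beta_i(w)=\langle u_i,v_i\rangle$. The initial model $w_0$ has $u_i=(1,0)$ and $v_i=(0,1)$. The residual, training loss and mean squared test error are

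$$r(w)=X\beta(w)-y,\qquad f(w)=\frac{\|r(w)\|^2}{2n},\qquad \operatorname{err}(w)=\|\beta(w)-\beta^*\|^2 .$$

The zero predictor has test error $1$.

In a local step, a client draws one of its examples $j$ uniformly and a fresh noise $\xi$ uniformly from $\{\pm\sigma\}$, where $\sigma>0$. It then updates

$$w\leftarrow w-\gamma\,S\odot\nabla\ell(w),\qquad \ell(w)=\tfrac12\big(r_j(w)-\xi\big)^2 .$$

A round consists of $E$ local steps on every client, followed by averaging. The mask $S$ selects both layers in a *full round* and one layer in a *partial round*.

### 3.2 Selecting Trainable Layers

**Stages.** A *cycle* consists of $2R$ partial rounds, $R$ on each layer, in any order fixed at its start. A *stage* is a full round or a cycle. The server may use the entire past to choose the next stage.

**Schedules.** Let $\varepsilon=\gamma^2\sigma^2E/N$. A *$(\tau,T)$-schedule*, where $\tau,T\ge0$ and $\tau+T>0$, has deterministic numbers of full rounds and cycles that satisfy

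$$\varepsilon\cdot\#\{\text{full rounds}\}\to\tau,\qquad R\varepsilon\cdot\#\{\text{cycles}\}\to T\qquad(\gamma\to0).$$

All other parameters, including $E$ and $T$, are fixed in this limit. FedAvg has $T=0$. A fixed number of warm-up rounds followed only by cycles has $\tau=0$. The experimental schedule of Wang et al., with $R=2$ and five full rounds between cycles, has $T=2\tau/5$.

### 3.3 Generalization Analysis for FedPart

We condition on the data and use two assumptions. Let $X_i$ be the $i$-th column of $X$, and let $c_0=10^{-4}$.

**Assumption 1:** The examples are few and nearly orthogonal: $n\le c_0^2d$ and $\|XX^\top-dI\|\le c_0d$.

**Assumption 2:** The features are incoherent: $\nu:=\max_{i\ne i'}|\langle X_i,X_{i'}\rangle|/n\le 1/(4k)$.

Both hold with high probability when $128k^2\log d\le n\le cd$, for an absolute constant $c>0$ (Appendix E). All probabilities below refer to the randomness of training, and $\eta\in(0,1)$. We first record what full rounds achieve.

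**Theorem 1 (full rounds):** Suppose Assumptions 1–2 hold.

(a) For a $(\tau,0)$-schedule, with probability tending to one as $\gamma\to0$, the final model satisfies

$$\operatorname{err}\le 4d^2e^{-2(1-2k\nu)\tau}+\eta .$$

(b) If each client's own data also satisfy Assumption 2, there is a $\tau$ such that a single full round with $E=\lfloor\tau/(\gamma\sigma)^2\rfloor$ gives $\operatorname{err}\le\eta$ with probability tending to one as $\gamma\to0$.

The next theorem shows that full rounds contribute exponentially to progress, while cycles contribute at most linearly.

**Theorem 2 (any interleaving):** Under Assumptions 1–2, the final model of every $(\tau,T)$-schedule satisfies

$$\limsup_{\gamma\to0}\ \mathbb P(\operatorname{err}\le1-\eta)\le\frac{160}{\eta^2}\cdot\frac nd\,e^{\tau}(1+T).$$

This bound is vacuous for very long runs, in which the weights may travel far from their initial values. Such runs also fail at most of their cycles.

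**Theorem 3 (any number of cycles):** For all $k$ and $\eta$ there is $c(k,\eta)>0$ with the following property. Suppose Assumptions 1–2 hold and $ne^\tau\le c(k,\eta)\,d$. Then for every $T>0$ and every $(\tau,T)$-schedule, the model at the start of a uniformly random cycle satisfies

$$\limsup_{\gamma\to0}\ \mathbb P(\operatorname{err}\le1-\eta)\le2e^{-\eta k/2}.$$

For a large constant $k$ and $\tau=0$, this is a gap of $\Omega(d)$ against $O(\log d)$ examples. The final training loss of these runs still tends to zero in probability (Lemma 3), so a stationarity guarantee cannot detect the failure.

Our last bound removes both the limit and the restriction on local work.

**Theorem 4 (any number of local steps):** Suppose Assumptions 1–2 hold and all rounds are partial. Before each round the server may use the past to choose the layer, the number of local steps, and a learning rate in $[0,1/(2d)]$ for each step, common to all clients. For an absolute constant $C$ and every $t$,

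$$\mathbb P\big(\operatorname{err}\le1-\eta\text{ after one of the first }t\text{ rounds}\big)\le\frac{C(1+\sigma^2)}{\eta^2}\cdot\frac nd\Big(1+\frac tN\Big).$$

The cap on the learning rate is within a factor of four of the stability limit $2/d$ of a partial step at $w_0$.

The proofs are in Appendices A–D. They start from the determinant $\omega_i=\det(u_i,v_i)$. A partial round adds a multiple of $v_i$ to $u_i$, or the reverse, so it conserves every $\omega_i$ exactly, even after averaging. Since $\|u_i\|\|v_i\|\ge\omega_i$, no feature can be switched off.

Conservation alone is not enough, because $\beta=\beta^*$ is compatible with all $\omega_i=1$. Theorems 2 and 4 add an energy inequality, which shows that the weights gain energy only at rate $O(n/d)$ while the $\omega_i$ are of order one. Theorem 3 uses the dissipation term of this inequality to show that the signs of the relevant coefficients are randomized.

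### 3.4 Analysis for Communication and Computational Cost

**Communication Cost.** A client uploads $(\tau+T+o(1))/\varepsilon$ models in a $(\tau,T)$-schedule. Fix $k$ and $\eta$, and let $d\to\infty$ with $n/\log d\to\infty$ and $n=d^{o(1)}$. With high probability both assumptions hold and $\nu\to0$. By Theorem 1(a), applied with $\eta/2$, FedAvg reaches test error $\eta$ with

$$\tau=(1+o(1))\log d .$$

By Theorem 2, any schedule that reaches even the error $1-\eta$, with limiting probability at least $1/2$, has

$$\tau+T\ \ge\ \tau+\log(1+T)\ \ge\ \log\frac{\eta^2d}{320\,n}=(1-o(1))\log d .$$

Thus, with the same $\gamma,\sigma,E,N$, **no interleaving saves a constant fraction of FedAvg's communication.** If $\tau\le(1-a)\log d$ for a fixed $a>0$, then $T\ge d^{a-o(1)}$.

With unrestricted local steps, partial updates are far more expensive than full ones. Fix $\sigma$, let $m=\lceil128k^2\log d\rceil$, and let $n$ be at most a small enough multiple of $d$. One full round suffices by Theorem 1(b), while Theorem 4 requires $\Omega(d/m)=\Omega(d/\log d)$ partial rounds.

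**Computational Cost.** In the accounting of Wang et al. with $M=2$, a full step costs three forward passes and a pair of partial steps costs five. A $(\tau,T)$-schedule therefore has cost proportional to $3\tau+5T\ge3(\tau+T)$. No constant fraction of the computation can be saved either.

## 4 Conclusion and Limitation

FedPart's savings per round cannot be turned into a general guarantee at equal test error, even for i.i.d. clients. In our example the full rounds supply the regularization, and a schedule of comparable cost needs almost all of them.

The example does not contradict the experiments of Wang et al., and we report none of our own. It uses two linear layers, unit-scale initialization, label noise and plain SGD. It does not cover Adam, explicit weight decay, very small initialization or post-processing by the server. Theorems 1–3 do not quantify how small $\gamma$ must be. Theorem 3 concerns a random cycle, and we leave open whether it holds for the last iterate uniformly in $T$.

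## A Dynamics of Full Rounds and Cycles

Let $\Sigma$ be the upper-left $k\times k$ block of $X^\top X/n$. Assumption 2 gives $\frac34I\preceq\Sigma\preceq\frac54I$, and hence $\|y\|^2\le2n$.

### A.1 Coordinates

Define

$$\rho_i=\tfrac12(\|u_i\|^2+\|v_i\|^2),\qquad\delta_i=\tfrac12(\|u_i\|^2-\|v_i\|^2),\qquad\omega_i=\det(u_i,v_i).$$

Then $\rho_i^2=\beta_i^2+\delta_i^2+\omega_i^2$. We work on $\Omega=\{w:\omega_i>0\ \forall i\}$, with the *energy* $U=\sum_i(\rho_i-\omega_i)\ge0$. If $0<\omega_i\le2$ for all $i$, then

$$\|\beta\|^2+\|\delta\|^2=\sum_i(\rho_i^2-\omega_i^2)\le U^2+4U.\tag{1}$$

Under the same condition,

$$\operatorname{err}\le1-\eta\ \Longrightarrow\ 2\langle\beta,\beta^*\rangle\ge\eta+\|\beta\|^2\ \Longrightarrow\ \|\beta\|\ge\frac\eta2\ \Longrightarrow\ U\ge\frac{\eta^2}{20}.\tag{2}$$

For $x\in\mathbb R^d$, define the linear maps $A_xw=((x_iv_i)_i,0)$ and $A'_xw=(0,(x_iu_i)_i)$. Put $H_x=A_x+A'_x$ and $J_x=A_x-A'_x$. Then $\nabla r_j=H_{x^j}w$, and sign vectors $x$ satisfy $H_x^2=I$ and $J_x^2=-I$.

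The *boost* $B_\lambda=e^{H_\lambda/2}$ fixes $\delta$ and $\omega$, and acts by

$$\rho_i\mapsto\rho_i\cosh\lambda_i+\beta_i\sinh\lambda_i,\qquad\beta_i\mapsto\beta_i\cosh\lambda_i+\rho_i\sinh\lambda_i .$$

The *rotation* $Q_\zeta=e^{J_\zeta/2}$ fixes $\rho$ and $\omega$, and turns $(\beta_i,\delta_i)$ through the angle $\zeta_i$.

For $w\in\Omega$, consider the function $\mu\mapsto\sum_i\rho_i(B_{X^\top\mu}w)-\mu^\top y$ on $\mathbb R^n$. Its gradient and Hessian are $r$ and $K$ evaluated at $B_{X^\top\mu}w$, where

$$K=X\operatorname{diag}(\rho)X^\top\succeq\tfrac d2(\min_i\omega_i)\,I.\tag{3}$$

It therefore has a unique minimizer $\mu(w)$. This minimizer is smooth in $w$ and satisfies $\|\mu(w)\|\le2\|r(w)\|/(d\min_i\omega_i)$. The point $\Pi w=B_{X^\top\mu(w)}w$ lies on $\Gamma=\{w\in\Omega:r=0\}$. For smooth $\varphi$, uniformly on compact subsets of $\Omega$,

$$\varphi(w)=\varphi(\Pi w)+O(\|r(w)\|).\tag{4}$$

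Call $h$ *invariant* if $h\circ B_{X^\top\mu}=h$ for all $\mu$. Since $B_\lambda B_{\lambda'}=B_{\lambda+\lambda'}$, every function $\varphi\circ\Pi$ is invariant. On $\Gamma$, define

$$\mathcal Fh(w)=\frac{d}{ds}\Big|_{0}h(e^{-s/2}w),\qquad\mathcal Ph(w)=\frac1n\sum_{j=1}^n\frac{d^2}{ds^2}\Big|_{0}h(Q_{sx^j}w).$$

These are the generators of weight decay and of random rotation.

### A.2 One Stage

**Lemma 1.** Let $h$ be smooth and invariant, and let a stage take $w$ to $w^+$. Put $\mathcal G=\varepsilon\mathcal F$ for a full round and $\mathcal G=R\varepsilon\mathcal P$ for a cycle. Uniformly on any compact subset of $\Omega$, and for some $c>0$ independent of $\gamma$,

$$\mathbb Eh(w^+)-h(w)=\mathcal Gh(\Pi w)+O(\gamma^2\|r(w)\|+\gamma^3),$$

$$\mathbb Ef(w^+)^2\le(1-c\gamma)f(w)^2+O(\gamma^3).$$

*Proof.* A stage has finitely many outcomes, and each is a polynomial in $(w,\gamma)$. Write $w^+=w+\gamma Z_1+\gamma^2Z_2+O(\gamma^3)$. Here $Z_1=-\frac1N\sum S\odot\nabla\ell(w)$, summed over all local steps of all clients in the stage. The vector $Z_2$ is a linear combination of terms $S\odot\big(\nabla^2\ell\,(S'\odot\nabla\ell')\big)$, where $\ell$ and $\ell'$ belong to different steps and are independent.

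The mean $\mathbb EZ_1$ is $-E\nabla f$ for a full round and $-RE\nabla f$ for a cycle. Invariance gives $\langle\nabla h,H_{x^j}w\rangle=0$ for all $j$, so $\langle\nabla h,\nabla f\rangle=0$. Hence

$$\mathbb Eh(w^+)-h(w)=\gamma^2a(w)+O(\gamma^3),\qquad a=\langle\nabla h,\mathbb EZ_2\rangle+\tfrac12\mathbb E\nabla^2h[Z_1],$$

where $\nabla^2h[z]=z^\top\nabla^2h\,z$. By (4), it suffices to compute $a$ on $\Gamma$.

On $\Gamma$, the gradient $\nabla\ell=-\xi H_{x^j}w$ has mean zero. Thus $\mathbb EZ_2=0$, and the cross terms between different steps vanish. Differentiating $h(e^{sH_{x^j}}w)=h(w)$ twice gives $\nabla^2h[H_{x^j}w]=-\langle\nabla h,w\rangle$. For a full round,

$$\gamma^2a=\frac{\varepsilon}{2n}\sum_j\nabla^2h[H_{x^j}w]=-\frac\varepsilon2\langle\nabla h,w\rangle=\varepsilon\mathcal Fh .$$

For a cycle, the parallelogram identity gives

$$\gamma^2a=\frac{R\varepsilon}{2n}\sum_j\big(\nabla^2h[A_{x^j}w]+\nabla^2h[A'_{x^j}w]\big)=\frac{R\varepsilon}{4n}\sum_j\big(\nabla^2h[J_{x^j}w]-\langle\nabla h,w\rangle\big).$$

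This equals $R\varepsilon\mathcal Ph$ because $J_{x^j}^2=-I$.

For the second claim, (3) shows that $\|\nabla f\|^2=2r^\top Kr/n^2$ is at least a constant multiple of $f$. The first two derivatives of $f^2$ are $O(f)$. Taylor's formula gives $\mathbb Ef(w^+)^2\le(1-2c\gamma)f^2+O(\gamma^2f+\gamma^3)$, and the term $O(\gamma^2f)$ is at most $c\gamma f^2+O(\gamma^3)$. ∎

### A.3 The Energy Inequality

**Lemma 2.** Let $w\in\Gamma$ and $\theta\ge4n/(d\min_i\omega_i)$. Primes denote derivatives at $s=0$.

(a) Write $\Pi(e^{-s/2}w)=B_{\lambda(s)}e^{-s/2}w$. Then $\|\lambda'\|_\infty\le\theta$ and $\mathcal F(U\circ\Pi)\le\theta$.

(b) Write $\Pi Q_{sx^j}w=B_{\lambda(s)}Q_{sx^j}w$. Put $D_j=\sum_i\rho_i\lambda_i'^2$ and $D=\frac1n\sum_jD_j$. Then

$$\|\lambda'\|_\infty^2\le\theta D_j,\qquad\|\lambda''\|_\infty\le\theta(1+D_j),\qquad\mathcal P(U\circ\Pi)\le\theta-(1-\theta)D .$$

(c) The initial energy satisfies $U(\Pi w_0)\le4n/d$.

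*Proof.* By (3), $|a^\top K^{-1}b|\le\theta$ for all $a,b\in\{y,X_1,\dots,X_d\}$. Write $\lambda=X^\top\mu$. Let hats denote the coordinates of the projected curve, so that $X\hat\beta(s)=y$ for all $s$.

(a) We have $\hat\beta_i'=-\beta_i+\rho_i\lambda_i'$, so $K\mu'=y$ and $|\lambda_i'|\le\theta$. Also $\hat\rho_i'=-\rho_i+\beta_i\lambda_i'$ and $\hat\omega_i'=-\omega_i$. Summing gives $\hat U'=-U+y^\top K^{-1}y\le\theta$.

(b) The rotated coefficient $\tilde\beta_i(s)$ has $\tilde\beta_i''=-\beta_i$. Therefore

$$\hat\beta_i'=\tilde\beta_i'+\rho_i\lambda_i',\qquad\hat\beta_i''=-\beta_i+\beta_i\lambda_i'^2+\rho_i\lambda_i'',\qquad\hat\rho_i''=\rho_i\lambda_i'^2+2\tilde\beta_i'\lambda_i'+\beta_i\lambda_i''.$$

Since $D_j=\mu'^\top K\mu'$, the Cauchy–Schwarz inequality gives $\lambda_i'^2\le(X_i^\top K^{-1}X_i)D_j\le\theta D_j$. Multiplying $X\hat\beta'=0$ by $\mu'$ gives $\sum_i\tilde\beta_i'\lambda_i'=-D_j$. From $X\hat\beta''=0$ we obtain

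$$K\mu''=y-\sum_i\beta_i\lambda_i'^2X_i .$$

As $|\beta_i|\le\rho_i$, both $|\lambda_i''|$ and $|y^\top\mu''|$ are at most $\theta(1+D_j)$. Finally $\hat\omega$ is constant, so

$$\hat U''=D_j-2D_j+y^\top\mu''\le\theta-(1-\theta)D_j .$$

Averaging over $j$ proves the claim.

(c) At $\Pi w_0$ we have $\beta_i=\sinh\lambda_i$ and $\rho_i=\cosh\lambda_i$. Hence $U\le\sum_i\lambda_i\sinh\lambda_i=\mu^\top y$. Moreover $\frac d2\|\mu\|^2\le\|\lambda\|^2\le\mu^\top y$, which gives $\mu^\top y\le2\|y\|^2/d\le4n/d$. ∎

### A.4 A Whole Run

Let stage $t$ take $w_t$ to $w_{t+1}$, for $0\le t<t_*$, and let $\mathcal G_t$ be its operator from Lemma 1. Note that $t_*=\Theta(\gamma^{-2})$. Let $\tau_t$ be $\varepsilon$ times the number of full rounds before stage $t$, and put

$$\theta_t=8ne^{\tau_t}/d,\qquad\theta=8ne^\tau/d .$$

For $L\ge1$, let $t_L$ be the first $t\le t_*$ at which one of the following conditions fails, with $t_L=\infty$ if none does:

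$$\tfrac12\le e^{\tau_t}\omega_i(w_t)\le2\ \ \forall i,\qquad f(w_t)\le L,\qquad U(\Pi w_t)\le L.\tag{5}$$

These conditions bound $\Pi w_t$ and $\mu(w_t)$, and keep every $\omega_i$ away from zero. For small $\gamma$, the iterates up to and including time $t_L$ therefore lie in a fixed compact subset of $\Omega$. Before $t_L$, Lemma 2 applies at $\Pi w_t$ with parameter $\theta_t$.

**Lemma 3.** Suppose $T=0$ or $\theta<1/2$. Fix $L$, let $t'\le t_*$ be a stopping time, and put $\bar t=\min(t',t_L)$. As $\gamma\to0$, uniformly in $t'$:

(a) $\mathbb E[\|r(w_t)\|;\,t<t_L]=O(e^{-c\gamma t}+\sqrt\gamma)$ for all $t\le t_*$ and some $c>0$.

(b) $\mathbb Eh(w_{\bar t})=h(w_0)+\mathbb E\sum_{t<\bar t}\mathcal G_th(\Pi w_t)+o(1)$ for every smooth invariant $h$.

(c) $\mathbb EU(\Pi w_{\bar t})+\frac12\mathbb E\sum_{\text{cycles }t<\bar t}R\varepsilon D(\Pi w_t)\le\theta(1+T)+o(1)$.

(d) $\max_{t\le\bar t}|\log\omega_i(w_t)+\tau_t|\to0$ in probability, for every $i$.

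Moreover, $\lim_{L\to\infty}\limsup_{\gamma\to0}\mathbb P(t_L\le t_*)=0$.

*Proof.* Iterating Lemma 1 gives $\mathbb E[f(w_t)^2;t<t_L]\le(1-c\gamma)^tf(w_0)^2+O(\gamma^2)$. Jensen's inequality yields (a).

By (a), the remainders in Lemma 1 have total expected absolute value $O(\sqrt\gamma)$. Optional stopping yields (b).

For (c), apply (b) to $U\circ\Pi$ and use Lemma 2. The initial value is at most $4n/d$. The full rounds add at most

$$\sum_{\text{full rounds}}\varepsilon\theta_t=\int_0^\tau\frac{8ne^s}{d}\,ds+o(1)=\theta-\frac{8n}d+o(1).$$

Each cycle adds at most $R\varepsilon(\theta_t-D/2)$, and (c) follows.

For (d), take $h=\log\omega_i$, for which $\mathcal Fh=-1$ and $\mathcal Ph=0$. Its gradient is orthogonal to every $A_xw$ and $A'_xw$, so each of its increments is $O(\gamma^2)$. The martingale part of $h(w_t)$ thus has second moment $O(t_*\gamma^4)=o(1)$. Doob's inequality and the bound on the remainders give (d).

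By (d), the first condition in (5) causes an exit with probability $o(1)$. By (c), the third does so with probability at most $\theta(1+T)/L+o(1)$. Lemma 1 gives $\mathbb Ef(w_{\bar t})^2\le1+O(\gamma)$, so the second does so with probability at most $L^{-2}+o(1)$. ∎

## B Proof of Theorem 1

**Part (a).** A full local step multiplies $u_i\pm v_i$ by the scalar $1\mp\gamma(r_j-\xi)x_i^j$. For small $\gamma$ this scalar is positive before $t_L$. Hence $u_i\pm v_i$ remains a positive multiple of $(1,\pm1)$, also after averaging. It follows that $\delta_i=0$ and

$$u_i\pm v_i=\sqrt{\rho_i\pm\beta_i}\,(1,\pm1),\qquad\beta_i=\omega_i\sinh\alpha_i,\qquad\alpha_i:=\operatorname{artanh}(\beta_i/\rho_i).\tag{6}$$

The boost $B_\lambda$ adds $\lambda$ to $\alpha$. For $z\in\ker X$, the function $h=\langle z,\alpha\rangle$ is therefore invariant, with $h(w_0)=0$ and $\mathcal Fh=0$. Its increments are $O(\gamma^2)$, because in a full round $Z_1$ is a combination of the vectors $H_{x^j}w$. As in Lemma 3(d), $h(w_{t_*})\to0$ in probability.

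Let $\omega=e^{-\tau}$. Let $W_\tau$ be the set of points of the form (6) with $r=0$, all $\omega_i=\omega$, and $\alpha\perp\ker X$. By Lemma 3 and compactness, the distance from $w_{t_*}$ to $W_\tau$ tends to zero in probability. It remains to bound the error on $W_\tau$.

Put $e=\beta-\beta^*\in\ker X$, $a=\sum_{i\le k}|e_i|$ and $b=\sum_{i>k}|e_i|$. From $X^\top Xe=0$ we get $|e_i|\le\nu(a+b)$, and so $a\le2k\nu b\le b/2$. For $i\le k$, monotonicity gives

$$e_i\alpha_i\ge e_i\operatorname{arsinh}(\beta_i^*/\omega)\ge-|e_i|\log(3/\omega).$$

For the other coordinates, apply Jensen's inequality to the convex function $s\mapsto s\operatorname{arsinh}(s/\omega)$, padding with zeros to $d$ terms. Together these give

$$0=\langle e,\alpha\rangle\ge b\operatorname{arsinh}\frac b{d\omega}-2k\nu b\log\frac3\omega .$$

Thus $b\le\frac12d\omega(3/\omega)^{2k\nu}\le d\omega^{1-2k\nu}$, and $\|e\|\le2b$ proves (a).

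**Part (b).** A client's local run is a $(\tau,0)$-schedule with $N=E=1$ on its own data, which inherit Assumption 1. Its endpoint therefore approaches its own set $W_\tau$. By (6) and the bound just proved, as $\tau\to\infty$ all these sets converge to the single point $w^*$ given by

$$u_i\pm v_i=\sqrt{|\beta_i^*|\pm\beta_i^*}\,(1,\pm1).$$

The average of points near $w^*$ is near $w^*$, and $\beta(w^*)=\beta^*$. ∎

## C Proofs of Theorems 2 and 3

**Theorem 2.** The claimed bound is $20\theta(1+T)/\eta^2$, which is trivial if $\theta\ge1/2$. Otherwise, (4) and Lemma 3(a),(c) give

$$\mathbb E[U(w_{t_*});\,t_*<t_L]\le\theta(1+T)+o(1).$$

Apply (2) and Markov's inequality, and then let $L\to\infty$. ∎

**Theorem 3.** We may assume $\theta<1/2$. Put $p=e^{-\eta k/2}$, and let $P$ be the limit superior in the statement. In this proof, $C$ depends only on $k$ and $\eta$.

The start of each cycle is a stopping time. The argument for Theorem 2, averaged over the cycles, therefore gives

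$$P\le20\theta(1+T)/\eta^2.\tag{7}$$

We now derive a second bound, which improves as $T$ grows.

*Step 1: a random rotation rarely succeeds.* Let $z(w)=(\rho_i,\beta_i,\delta_i)_{i\le k}\in\mathbb R^{3k}\setminus\{0\}$. Boosts and rotations act linearly on $z$. In this step, $\beta$ and $\delta$ denote their first $k$ coordinates. Define the relatively closed cone

$$\mathcal C=\Big\{z\ne0:\ k^{-1/2}\sum_{i\le k}\beta_i\ge\sqrt\eta\,\|\beta\|,\quad\|\beta\|^2+\|\delta\|^2\ge\frac{\eta^2}{18k}\|z\|^2\Big\}.$$

Suppose $\operatorname{err}(w)\le1-\eta$ and $0<\omega_i\le2$ for all $i$. The first implication in (2) gives both $k^{-1/2}\sum_i\beta_i\ge\sqrt\eta\|\beta\|$ and $\|\beta\|\ge\eta/2$. Since $\|z\|^2\le2(\|\beta\|^2+\|\delta\|^2)+4k$, it follows that $z(w)\in\mathcal C$.

For a function $g$, let $\bar g(z)$ be the mean of $g(Q_\zeta z)$ over uniform $\zeta\in[0,2\pi)^k$. If $\beta=\delta=0$, the orbit of $z$ misses $\mathcal C$. Otherwise the rotated $\beta$ is almost surely nonzero, and its signs are independent and uniform given its magnitudes. Hoeffding's inequality gives $\overline{\mathbf 1_{\mathcal C}}\le p$ in both cases.

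*Step 2: smoothing.* Take smooth functions $g^{(l)}$ on the unit sphere with $\mathbf 1_{\mathcal C}\le g^{(l)}\le1$, supported within distance $1/l$ of $\mathcal C$. If $z_l\to z$, closedness gives $\limsup_lg^{(l)}(Q_\zeta z_l)\le\mathbf 1_{\mathcal C}(Q_\zeta z)$. By Fatou's lemma and compactness, some $g=g^{(l)}$ has $\bar g\le3p/2$ everywhere. Extend $g$ to be homogeneous of degree zero. This function depends only on $k$ and $\eta$.

*Step 3: a Poisson equation.* Expand $g=\sum_{a\in\mathbb Z^k}g_a$ in a Fourier series along the orbits, so that $g_a(Q_\zeta z)=e^{\mathrm i\langle a,\zeta\rangle}g_a(z)$. On the sphere, the $g_a$ and all their derivatives decay faster than any power of $\|a\|$. Put

$$\varphi=-\sum_{a\ne0}\frac{g_a}{a^\top\Sigma a},\qquad\text{so that}\qquad\frac1n\sum_j\frac{d^2}{ds^2}\Big|_0\varphi(Q_{sx^j}z)=g(z)-\bar g(z).$$

The function $\varphi$ is real, smooth and homogeneous of degree zero. Since $\Sigma\succeq\frac34I$, its $C^2$ norm on the sphere is at most $C$. By homogeneity, the first two derivatives of $(\lambda,\zeta)\mapsto\varphi(B_\lambda Q_\zeta z)$ at the origin are at most $C$ for *all* $z\ne0$. This is why the bound does not depend on how far the weights have moved.

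*Step 4: summing over the run.* Let $h=\varphi\circ z\circ\Pi$. At $\Pi w_t$ with $t<t_L$, homogeneity and Lemma 2(a) give $|\mathcal Fh|\le C\theta_t$. In $\mathcal Ph$, the projection adds terms bounded by $C(\|\lambda'\|_\infty+\|\lambda'\|_\infty^2+\|\lambda''\|_\infty)$ for each $j$. Lemma 2(b) then gives

$$|\mathcal Ph-(g-\bar g)|\le C(\theta_t+D).$$

Since $|h|\le C$, Lemma 3(b),(c) yield

$$\mathbb E\sum_{\text{cycles }t<t_L}R\varepsilon\,g(z(\Pi w_t))\le\tfrac32pT+C+C\theta(1+T)+o(1).$$

By (4) and Lemma 3(a), replacing $\Pi w_t$ by $w_t$ changes the left side by $o(1)$. Divide by $T$, use Step 1, and let $L\to\infty$ to obtain

$$P\le\tfrac32p+C(\theta+1/T).\tag{8}$$

Use (7) if $T\le\theta^{-1/2}$ and (8) otherwise. In both cases $P\le\frac32p+C\sqrt\theta$. This is at most $2p$ once $ne^\tau/d$ is below a constant $c(k,\eta)$. ∎

## D Proof of Theorem 4

All $\omega_i$ equal $1$ throughout. Stop at the first time that $U\ge\eta^2/20$. By (2), it suffices to bound the probability of stopping within $t$ rounds. Put

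$$b=\|r\|^2/d,\qquad s=(1+\sigma^2)n/d .$$

Consider a round before stopping, and condition on the past. By symmetry, suppose it trains $u$.

*Step 1: conditioning.* Let $\Phi$ have rows $\phi_j=(x_i^jv_i)_i$, so that $r=\Phi u-y$. Then $\Phi\Phi^\top=X\operatorname{diag}(q)X^\top$ with $q=\rho-\delta$. By (1), $\|q-\mathbf 1\|\le U+\sqrt{U^2+4U}\le\frac12$. Hence

$$\|\Phi\Phi^\top-dI\|\le c_0d+\|X\operatorname{diag}(q-\mathbf 1)\|_F\|X\|\le c_0d+\sqrt{nd}\le2c_0d.\tag{9}$$

In particular, $\Phi\Phi^\top$ and its principal submatrices have eigenvalues in $[d/2,2d]$.

*Step 2: one client.* Let $u^\dagger$ be the solution of $\Phi u^\dagger=y$ nearest to $u$. For client $l$, let $e_l$ be the projection of $u-u^\dagger$ onto the span of its rows. Its total displacement $\Delta_l$ lies in this span. By (9), $b/2\le\sum_l\|e_l\|^2\le2b$.

A local step maps the projected error $e$ to $e^+=e-\gamma\phi_j(\phi_j^\top e-\xi)$. Since $\gamma\|\phi_j\|^2\le1$,

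$$\mathbb E\|e^+\|^2\le\Big(1-\frac{\gamma d}{2m}\Big)\|e\|^2+\gamma\sigma^2 .$$

Let $\chi(a)=1-\prod(1-\gamma a)$, with the product over the learning rates of the round, and put $\kappa=\chi(d/(2m))\in[0,1]$. Iterating gives

$$\mathbb E\|e_l+\Delta_l\|^2\le(1-\kappa)\|e_l\|^2+2\kappa\sigma^2m/d.\tag{10}$$

If $\Phi_l$ consists of the client's rows, then $\mathbb E\Delta_l=-\chi(\Phi_l^\top\Phi_l/m)e_l$. On $[0,2d/m]$, the function $\chi$ is nondecreasing and concave, and $\chi(0)=0$. Hence $\|\mathbb E\Delta_l\|\le4\kappa\|e_l\|$. Expanding the square in (10) then gives

$$\mathbb E\|\Delta_l\|^2\le8\kappa\|e_l\|^2+2\kappa\sigma^2m/d .$$

*Step 3: averaging.* Put $\Delta=\frac1N\sum_l\Delta_l$ and $\bar\kappa=\kappa/N$. By (9), vectors $z_l$ in the clients' respective spans satisfy $\|\sum_lz_l\|^2\le4\sum_l\|z_l\|^2$. Therefore

$$\|\mathbb E\Delta\|\le12\bar\kappa\sqrt b,\qquad\mathbb E\|\Delta\|^2\le64\bar\kappa(b+s).\tag{11}$$

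Convexity and (10) give

$$\mathbb E\|u+\Delta-u^\dagger\|^2-\|u-u^\dagger\|^2\le\bar\kappa(2s-b/2).$$

The quadratic form $r^\top(\Phi\Phi^\top)^{-1}r$ equals $\|u-u^\dagger\|^2$ before the round and is at most $\|u+\Delta-u^\dagger\|^2$ after it. By (9), its matrix is within $4c_0/d$ of $I/d$. Since $r^+=r+\Phi\Delta$, (11) and $c_0=10^{-4}$ give

$$\mathbb Eb^+-b\le\bar\kappa\Big(2s-\frac b2\Big)+\frac{4c_0}d\Big(2\|r\|\,\|\Phi\,\mathbb E\Delta\|+\mathbb E\|\Phi\Delta\|^2\Big)\le\bar\kappa\Big(3s-\frac b4\Big).\tag{12}$$

*Step 4: energy.* Because $\omega$ is conserved, $U^+-U=\langle u,\Delta\rangle+\frac12\|\Delta\|^2$. The vector $\mathbb E\Delta$ lies in the row space of $\Phi$, and $\Phi u=y+r$. Hence

$$\langle u,\mathbb E\Delta\rangle\le\sqrt{2/d}\,\|y+r\|\,\|\mathbb E\Delta\|\le(2\sqrt s+\sqrt{2b})\,\|\mathbb E\Delta\| .$$

With (11), this gives $\mathbb EU^+-U\le64\bar\kappa(b+s)$.

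Combining this with (12), the nonnegative quantity $V=U+256b$ grows in expectation by at most $832s/N$ per round before stopping. Initially $V\le512s$. By optional stopping and Markov's inequality, the probability of stopping within $t$ rounds is at most $20\cdot832\,s(1+t/N)/\eta^2$. ∎

## E Justification of Assumptions 1 and 2

The matrix $X^\top$ has independent isotropic Rademacher rows. By Theorem 4.6.1 of Vershynin (2018), its singular values lie within $C(\sqrt n+t)$ of $\sqrt d$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute. Taking $t$ to be a small multiple of $\sqrt d$ shows that Assumption 1 holds with probability at least $1-2e^{-cd}$ whenever $n\le cd$, for an absolute $c>0$.

For $i\ne i'$, the inner product $\langle X_i,X_{i'}\rangle$ is a sum of $n$ independent signs. Hoeffding's inequality and a union bound give $\nu\le\sqrt{8\log d/n}$ with probability at least $1-d^{-2}$. Assumption 2 follows when $n\ge128k^2\log d$. If $m\ge128k^2\log d$, the same bound holds for all $N\le d$ clients at once with probability at least $1-1/d$, as Theorem 1(b) requires.
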